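# A Short Analysis of Bottom-Up Decision Tree Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalization guarantees of Kearns and Mansour for single-pass, bottom-up pruning of a decision tree that may have been grown from the same sample. One argument yields both their comparison with the best pruning and their *index of resolvability* comparison with every pruning. The bounds have explicit constants and fewer logarithmic terms, and the second no longer needs a modified pruning rule.

The proof compares *square roots* of mistake counts. On this scale the local sample size cancels from the pruning rule, and we find that every subtree the algorithm keeps lowers the true error at least in proportion to its size. The resulting size bound lets us do all remaining accounting on the training sample.

**Keywords:** Decision Trees, Pruning, Oracle Inequalities, Relative Deviation Bounds

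## 1 Introduction

Suppose that a decision tree $T$ has been fitted to a sample $S$, and that we must prune it using $S$ alone. Kearns and Mansour [3] proposed working upward from the leaves, keeping a subtree only when its advantage over a single leaf exceeds a local complexity penalty. They stated two guarantees. Their Theorem 5 compares the output with the best pruning of $T$. Their Theorem 6, an index of resolvability result in the sense of Barron and Cover [1], compares it with all prunings at once. They omit the proof of the latter, noting that it needs a modified penalty and a more involved analysis.

We derive both guarantees, for the unmodified algorithm, from one inequality (Theorem 3). Its proof uses a binomial tail bound, a union bound and the Cauchy–Schwarz inequality.

The only earlier proof we know is the proof of Theorem 5 in [3], which follows the *true* error through every pruning step. This requires uniform convergence of conditional error rates, applied at each pruned node. It then requires a second concentration lemma relating the probability of reaching a node to its observed frequency, and a separate treatment of the nodes too rarely reached for that lemma to apply. We instead bound the size of the tree first, and follow the *training* error, whose increments are bounded by the pruning rule itself. We return to true error once, at the root. There is no conditioning, no estimate of node probabilities, and no division of the nodes into rare and frequent ones.

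Several ingredients come from earlier work. Our Lemma 2 is a quantitative form of the observation, in Lemma 3 of [3], that a kept subtree really is better than a leaf. The use of Cauchy–Schwarz together with the disjointness of the samples at each depth is also from [3]. The square-root form of the binomial tail bound is due to Okamoto [5]; we include its proof.

Mansour and McAllester [4] and Scott and Nowak [6] bound the generalization gap of a tree by a sum of local terms. Like [6], we apply a relative Chernoff bound to unconditioned events of the form "reaches this node and is misclassified." More recently, Xu, Cai and Tan [7] used concentration on a square-root scale to study a top-down stopping rule for regression trees. These works concern different rules for selecting a tree.

## 2 Framework and Notation

Fix $n\ge 2$ binary tests on a domain $X$, for example the coordinates of $\{0,1\}^n$. A tree has a test at each internal node and a label in $\{0,1\}$ at each leaf. The size $|U|$ of a tree $U$ counts all its nodes, and its root has depth $0$.

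The sample $S$ consists of $m$ independent draws from a distribution $P$, labeled by an arbitrary function $f$. We write $\epsilon(U)=\Pr_P[U(x)\ne f(x)]$ for the true error, and $\hat\epsilon(U)$ for the fraction of $S$ that $U$ misclassifies.

A *path* $v$ is a sequence of $\ell_v\ge0$ tests with prescribed outcomes, and we identify each node with the path leading to it. Let $m_v$ be the number of examples that follow $v$. For any tree $U$, define
$$
\hat e_v(U)=\#\{i: x_i\text{ follows }v\text{ and }U(x_i)\ne f(x_i)\},
$$
$$
e_v(U)=m\Pr_P[x\text{ follows }v\text{ and }U(x)\ne f(x)].
$$
For fixed $v$ and $U$, the first quantity is binomial and the second is its mean. If the subtree at a node $v$ is changed from $U$ to $U'$, then $m\epsilon$ changes by $e_v(U')-e_v(U)$, and $m\hat\epsilon$ changes by $\hat e_v(U')-\hat e_v(U)$.

For a confidence parameter $\delta\in(0,1)$, put
$$
L=\ln n+\ln(m/\delta),\qquad r_v(U)=(\ell_v+|U|)\ln n+\ln(m/\delta).
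$$
Then
$$
|U|\ln n\;\le\; r_v(U)\;\le\;(\ell_v+|U|)L. \tag{1}
$$

The input tree $T$ may depend on $S$ in any way. A *pruning* of $T$ is obtained by replacing some subtrees with leaves. One may allow arbitrary labels at the leaves of a pruning, or require sample-majority labels; the proofs hold under either convention. Let $T_{opt}$ be a pruning of least true error, with error $\epsilon_{opt}$, size $s_{opt}$ and depth $\ell_{opt}$.

## 3 Description of the Algorithm

The algorithm of [3] visits each node of $T$ after all of its descendants. Let $T_v^*$ be the subtree present at $v$ when $v$ is visited, and abbreviate $r_v=r_v(T_v^*)$. Let $b_v$ be a leaf carrying the majority label of the examples that reach $v$, with ties broken by a fixed rule. The algorithm replaces $T_v^*$ by $b_v$ if
$$
\hat e_v(b_v)-\hat e_v(T_v^*)\le c\sqrt{m_vr_v}, \tag{2}
$$
and otherwise *keeps* it. In particular, each leaf of $T$ receives its majority label. The output is denoted $T^*$.

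This is the rule given by Equations (1) and (3) of [3], multiplied through by $m_v$. The constant is unspecified there, and we take any fixed $c\ge10$. Since the decision at $v$ depends only on decisions below $v$, every bottom-up order of visits gives the same result.

To compare $T^*$ with a pruning $T'$, we will pause the algorithm when only the internal nodes of $T'$ remain to be visited. The tree at that moment must be small, since otherwise its kept subtrees could be attached to $T'$ to beat $T_{opt}$. Because it is small, the remaining steps add few training mistakes.

## 4 Uniform Convergence of Square Roots

The standard deviation of a mistake count depends on its mean. Its square root, however, obeys a tail bound that does not involve the mean, so we can treat all nodes alike.

**Lemma 1** *With probability at least $1-8\delta/9$, every path $v$ and every tree $U$ satisfy*
$$
\left|\sqrt{\hat e_v(U)}-\sqrt{e_v(U)}\right|\le2\sqrt{r_v(U)}. \tag{3}
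$$

**Proof:** We first show that a binomial variable $B$ with mean $\mu$ satisfies, for all $t>0$,
$$
\Pr\left[|\sqrt B-\sqrt\mu|>t\right]\le2e^{-t^2}. \tag{4}
$$
We may assume $\mu>0$. For $a>0$, apply Markov's inequality to $(a/\mu)^B$, whose mean is $(1+(a-\mu)/m)^m\le e^{a-\mu}$ when there are $m$ trials. This bounds $\Pr[B\ge a]$ if $a>\mu$, and $\Pr[B\le a]$ if $a<\mu$, by
$$
\exp\left(a-\mu+2a\ln\sqrt{\mu/a}\right)\le\exp\left(-(\sqrt a-\sqrt\mu)^2\right),
$$
where we used $\ln z\le z-1$. Taking $\sqrt a=\sqrt\mu\pm t$ gives (4); the lower tail is empty if $t\ge\sqrt\mu$.

There are $(2n)^\ell$ paths of length $\ell$. A tree is determined by the preorder list of its tests and labels, so there are at most $(n+2)^s\le(2n)^s$ trees of size $s$. Hence at most $k(2n)^k$ pairs $(v,U)$ have $\ell_v+|U|=k$. By (4), each violates (3) with probability at most $2\delta n^{-4k}$. Since $n\geq2$, the total failure probability is at most $2\delta\sum_{k\ge1}k4^{-k}=8\delta/9$. □

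The lemma covers all paths and trees at once, so it applies to those chosen after seeing $S$.

## 5 Analysis of the Algorithm

Throughout this section, fix a sample for which (3) holds. Everything that follows is deterministic.

**Lemma 2** *If the algorithm keeps $T_v^*$, then $e_v(b)\ge e_v(T_v^*)+r_v$ for a leaf $b$ with either label.*

**Proof:** Since (2) fails and $\hat e_v(b)\ge\hat e_v(b_v)$, we have $\hat e_v(b)-\hat e_v(T_v^*)>10\sqrt{m_vr_v}$. Dividing by $\sqrt{\hat e_v(b)}+\sqrt{\hat e_v(T_v^*)}\le2\sqrt{m_v}$ gives
$$
\sqrt{\hat e_v(b)}-\sqrt{\hat e_v(T_v^*)}>5\sqrt{r_v}.
$$
By (3) and $r_v(b)\le r_v$, replacing $\hat e_v$ with $e_v$ moves each square root by at most $2\sqrt{r_v}$. Thus $\sqrt{e_v(b)}\ge\sqrt{e_v(T_v^*)}+\sqrt{r_v}$, and squaring proves the lemma. □

Now let $T'$ be any pruning, with size $s'$, depth $\ell'$ and set of internal nodes $I$. Define
$$
\sigma=\sigma(T')=s'+\frac{m\,(\epsilon(T')-\epsilon_{opt})}{\ln n}. \tag{5}
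$$

**Size.** Let $K$ be the set of leaves $u$ of $T'$ at which the algorithm keeps $T_u^*$. Form $G$ from $T'$ by replacing each leaf $u\in K$ with $T_u^*$. Then $G$ is a pruning of $T$, so Lemma 2 and (1) give
$$
m\epsilon_{opt}\le m\epsilon(G)\le m\epsilon(T')-\sum_{u\in K}|T_u^*|\ln n .
$$
Therefore $|G|\le s'+\sum_{u\in K}|T_u^*|\le\sigma$.

**Training error.** Let the algorithm visit all nodes outside $I$ first. At each leaf $u$ of $T'$, it now holds either $b_u$ or, if $u\in K$, the subtree $T_u^*$, which makes fewer training mistakes than $b_u$. So the current tree has the same nodes as $G$, and its training error is at most $\hat\epsilon(T')$. Later steps add no nodes, so $|T^*|\le\sigma$.

The nodes of $I$ lie at $\ell'$ different depths. Those at any one depth receive disjoint sets of examples, and their subtrees $T_v^*$ occupy disjoint sets of nodes of $G$. Hence
$$
\sum_{v\in I}m_v\le\ell'm,\qquad \sum_{v\in I}|T_v^*|\le\ell'\sigma .
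$$
Also $\sum_{v\in I}\ell_v\le\ell's'\le\ell'\sigma$, so (1) gives $\sum_{v\in I}r_v\le2\ell'\sigma L$. By (2), the visit to $v$ adds at most $c\sqrt{m_vr_v}$ training mistakes. By Cauchy–Schwarz,
$$
\hat\epsilon(T^*)-\hat\epsilon(T')\le\frac cm\sum_{v\in I}\sqrt{m_vr_v}
\le\frac cm\sqrt{(\ell'm)(2\ell'\sigma L)}\le2c\,\ell'\sqrt{\frac{\sigma L}{m}}. \tag{6}
$$

**True error.** For any tree $U$ of size at most $\sigma$, inequality (3) for the empty path gives
$$
|\hat\epsilon(U)-\epsilon(U)|\le2\left|\sqrt{\hat\epsilon(U)}-\sqrt{\epsilon(U)}\right|\le4\sqrt{\sigma L/m}.
$$
Applying this to $T^*$ and $T'$ in (6) completes the proof of our main inequality.

**Theorem 3** *With probability at least $1-8\delta/9$ over $S$, the following holds for every input tree $T$ and every pruning $T'$ of $T$. If $T'$ has depth $\ell'$ and $\sigma(T')$ is given by (5), then $|T^*|\le\sigma(T')$ and*
$$
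\epsilon(T^*)\le\epsilon(T')+(8+2c\,\ell')\sqrt{\frac{\sigma(T')\,\ln(nm/\delta)}{m}}.
$$

## 6 The Index of Resolvability Result

It remains to put Theorem 3 into the form stated in [3]. For a pruning $T'$ of size $s'$, that paper defines
$$
s_{\mathit{eff}}(T')=s'+2m(\epsilon(T')-\epsilon_{opt})+6s'\log(s'/\delta),\qquad
\ell_{\mathit{eff}}(T')=\min\{\ell_{opt},s'\}.
$$
As usual, logarithms inside $O(\cdot)$ are read as being at least $1$.

**Theorem 4 (Theorems 5 and 6 of [3])** *With probability at least $1-\delta$ over $S$, for any input tree $T=T(S)$,*
$$
\epsilon(T^*)\le\epsilon_{opt}+O\left(\left(\log(s_{opt}/\delta)+\ell_{opt}\sqrt L\right)\sqrt{\frac{s_{opt}}m}\right), \tag{7}
$$
*and, simultaneously for all prunings $T'$ of $T$,*
$$
\epsilon(T^*)\le\epsilon(T')+O\left(\left(\log(s_{\mathit{eff}}(T')/\delta)+\ell_{\mathit{eff}}(T')\sqrt L\right)\sqrt{\frac{s_{\mathit{eff}}(T')}m}\right). \tag{8}
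$$

**Proof:** Suppose first that $\ell_{opt}\ge1$. Since $\sigma(T_{opt})=s_{opt}$, Theorem 3 applied to $T_{opt}$ gives (7).

For (8), whenever an internal node of $T'$ is a leaf of $T_{opt}$, replace its subtree in $T'$ with that leaf. No such replacement increases the true error, since otherwise the opposite replacement would improve $T_{opt}$. The resulting pruning $T''$ has only nodes common to $T'$ and $T_{opt}$, so its depth is at most $\ell_{\mathit{eff}}(T')$. Moreover $\epsilon(T'')\le\epsilon(T')$ and $\sigma(T'')\le\sigma(T')\le s_{\mathit{eff}}(T')$, the last because $1/\ln n<2$. Since $\ell_{\mathit{eff}}(T')\ge1$, Theorem 3 applied to $T''$ gives (8).

If $\ell_{opt}=0$, Theorem 3 gives $|T^*|\le s_{opt}=1$, so $T^*$ is the majority leaf. Apply (4) to the number of positive examples, with $t=\sqrt{\ln(18/\delta)}$. Except with probability $\delta/9$, both one-leaf trees have training error within $2t/\sqrt m$ of their true error. Then $\epsilon(T^*)\le\epsilon_{opt}+4t/\sqrt m$, which implies (7) and (8).

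The total failure probability is at most $8\delta/9+\delta/9=\delta$. □

The proof gives slightly more than (7) and (8). The summand $6s'\log(s'/\delta)$ can be dropped from the effective size, and the additive terms $\log(s_{opt}/\delta)$ and $\log(s_{\mathit{eff}}(T')/\delta)$ are used only when $T_{opt}$ is a single leaf.
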